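# INEXACT PROXIMAL STEPS, SUZUKI'S MAPPINGS AND NONLINEAR ERGODIC THEOREMS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which self-mappings of a convex subset of a Hilbert space are inexact proximal steps, in the sense of Solodov and Svaiter, for some maximal monotone operator. The criterion consists of an inequality for pairs of points and a condition on orbits. The second part is superfluous for continuous mappings of closed convex sets in finite dimension. We then prove that for every self-mapping $S$ of a convex set satisfying Suzuki's Condition (C) there is a nonexpansive mapping $T$ of the whole space with
$$\|Sx-Ty\|^2\le\|x-y\|^2+\kappa\langle x-Sx,\,y-Ty\rangle ,$$
where $\kappa$ is an absolute constant. The same holds under Condition $(C_\lambda)$ for each $\lambda<1$, with $\kappa$ depending on $\lambda$, after $S$ is changed at no more than one point. So the Mann steps of these mappings are inexact proximal steps. On closed convex sets they satisfy Condition (E) of Kubota, Takahashi and Takeuchi for some variational inequality. As applications, we extend Baillon's ergodic theorem and Pazy's theorem to Suzuki's mappings.

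2020 *Mathematics Subject Classification.* 47H09, 47H05, 47H25, 47J25.

*Key words and phrases.* Projection method, maximal monotone operator, Condition (C), Kirszbraun's theorem, nonlinear ergodic theorem.

## 1. Introduction

In what follows, $H$ is a real Hilbert space and $C$ is a non-empty subset of $H$. For a mapping $S:C\to H$, let $F(S)$ be its fixed point set, and put
$$r_S(x)=\|x-Sx\|,\qquad S_\alpha=\alpha S+(1-\alpha)I .$$
For $\alpha\in(0,1)$ we call $S_\alpha$ a *Mann step* of $S$. When $C$ is closed and convex, $P_C$ is the metric projection onto $C$. For $A:C\to H$ and $a>0$ we then write
$$VI(C,A)=\{u\in C:\langle y-u,Au\rangle\ge0,\ \forall y\in C\},\qquad V_a=P_C(I-aA).$$

Kubota, Takahashi and Takeuchi [11] isolated the properties that make a projection method converge. Self-mappings $W_n$ of $C$ satisfy their *Condition (E)* with $\{V_{a_n}\}$ if there are $M_1,M_2>0$ such that, for all $n$, $x\in C$ and $u\in VI(C,A)$,

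$(E_1)$ $\ \|x-W_nx\|\le M_1\|x-V_{a_n}x\|$;

$(E_2)$ $\ \|x-V_{a_n}x\|^2\le M_2(\|x-u\|^2-\|W_nx-u\|^2)$.

Building on [21] and [16], they obtained the next result.

**Theorem 1.1** ([11])**.** *Let $C$ be closed and convex, let $A:C\to H$ be monotone and Lipschitz continuous, and let $\{W_n\}$ satisfy Condition (E) with $\{V_{a_n}\}$, where $\inf_na_n>0$. Let $S:C\to C$ be quasi-nonexpansive, with $I-S$ demiclosed at $0$ and $F(S)\cap VI(C,A)\neq\emptyset$. If $\{\alpha_n\}$ lies in a compact subset of $(0,1)$, then every sequence in $C$ with*
$$x_{n+1}=\alpha_nSW_nx_n+(1-\alpha_n)x_n \tag{1.1}$$
*converges weakly to a point of $F(S)\cap VI(C,A)$.*

The mappings $W_n$ and $S$ in (1.1) come from two different theories. The model for $W_n$ is the extragradient mapping, which is governed by a monotone operator in the following sense. For a maximal monotone operator $B$ and $\varepsilon\ge0$, the enlargement [5] of $B$ is
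$$B^\varepsilon(m)=\{v\in H:\langle v-q,m-p\rangle\ge-\varepsilon\ \text{ whenever } q\in Bp\}.$$
We call $W:C\to C$ an *inexact proximal step* if there are a maximal monotone $B$ and $\sigma\in[0,1)$ such that each $x\in C$ admits $m\in H$ and $\varepsilon\ge0$ with
$$x-Wx\in B^\varepsilon(m),\qquad \|m-Wx\|^2+2\varepsilon\le\sigma^2\|m-x\|^2. \tag{1.2}$$
This is the error criterion of Solodov and Svaiter [18], with the step size absorbed in $B$. Monteiro and Svaiter [15] showed that the extragradient mapping meets it.

A principal model for $S$ is defined by distances alone. For $\lambda\in(0,1)$, a mapping $S:C\to C$ satisfies *Condition $(C_\lambda)$* [7] if, for $x,y\in C$,
$$\lambda\|x-Sx\|\le\|x-y\|\quad\Longrightarrow\quad\|Sx-Sy\|\le\|x-y\|.$$
The case $\lambda=1/2$ is Suzuki's Condition (C) [19]. Such mappings can be discontinuous. Much of their theory rests on the inequality
$$\|x-Sy\|\le s\|x-Sx\|+\|x-y\|,\qquad\forall x,y\in C, \tag{1.3}$$
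which holds for some $s$ if $\lambda\le1/2$ [19] or if $S$ is also Lipschitz continuous [7]. See [3] for further fixed point theorems. Inequality (1.3) is enough for Theorem 1.1, but it is not enough for the following classical result (see Remark 3).

**Theorem 1.2** (Baillon [2])**.** *If $S$ is a nonexpansive self-mapping of a closed convex set $C$ and $F(S)\ne\emptyset$, then for each $x\in C$ the means $\frac1n\sum_{j=0}^{n-1}S^jx$ converge weakly to a fixed point of $S$.*

This theorem was extended to hybrid and generalized hybrid mappings in [1, 10], and to non-convex domains in [20]. Those proofs sum a quadratic inequality valid for all pairs of points, which Condition $(C_\lambda)$ does not supply.

In [11, 15, 18] a monotone operator is given and a method is tested against it. We study the converse problem: given only a mapping, decide whether there is a monotone operator behind it. Theorem 4.1 solves this problem for self-mappings of convex sets. Theorem 4.2 shows that every self-mapping of a convex set satisfying $(C_\lambda)$, corrected at no more than one point, is tied to a single nonexpansive mapping, and that its Mann steps are inexact proximal steps. Thus the two kinds of mappings in (1.1) have the same structure. In Section 5 we deduce Condition (E), an ergodic theorem for (1.1) that allows $\alpha_n=1$, and the theorems of Baillon and Pazy for Suzuki's mappings. To our knowledge these results are new. The nonexpansive mapping is obtained from Zorn's lemma, and the constants are not optimized.

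## 2. Preliminaries

For $x,y\in H$ and real $t$,
$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2. \tag{2.1}$$
All random vectors below take finitely many values, so an expectation $\mathbb E$ is just a convex combination. We put $\operatorname{Cov}(X,Y)=\mathbb E\langle X-\mathbb EX,Y-\mathbb EY\rangle$ and $\operatorname{Var}X=\operatorname{Cov}(X,X)$. For $y\in H$,
$$\mathbb E\|X-y\|^2=\operatorname{Var}X+\|\mathbb EX-y\|^2. \tag{2.2}$$
If the law of $X'$ is the mixture of the law of $X$, with weight $t$, and the point $y$, with weight $1-t$, then
$$\operatorname{Var}X'=t\operatorname{Var}X+t(1-t)\|\mathbb EX-y\|^2. \tag{2.3}$$

We shall use four known facts.

* (Minty [14].) A monotone operator $B$ is maximal if and only if $I+tB$ is onto for some, and then for every, $t>0$.
* If $C$ is closed and convex, then $F(V_a)=VI(C,A)$. If, in addition, $A$ is continuous and $z\in C$ satisfies $\langle y-z,Ay\rangle\ge0$ for all $y\in C$, then $z\in VI(C,A)$; see [11, Lemmas 2.3 and 3.1].
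* (Takahashi and Toyoda [21].) If $F$ is non-empty, closed and convex and $\|x_{n+1}-u\|\le\|x_n-u\|$ for all $u\in F$ and all $n$, then $\{P_Fx_n\}$ converges strongly.
* If $T:H\to H$ is nonexpansive, then $I-T$ is $\frac12$-inverse strongly monotone and demiclosed at $0$. Moreover, $T^nx/n\to-v$ for every $x$, where $v$ is the element of least norm in the closure of $(I-T)H$ (Pazy [17]).

Let $S:C\to H$ and $\kappa\ge0$. We call a nonexpansive mapping $T:H\to H$ a *$\kappa$-companion* of $S$ if
$$\|Sx-Ty\|^2\le\|x-y\|^2+\kappa\langle x-Sx,\,y-Ty\rangle,\qquad\forall x\in C,\ y\in H. \tag{2.4}$$
A *companion* is a $\kappa$-companion for some $\kappa$. The form of (2.4) is borrowed from the definition of hybrid mappings in [1], where $T=S$.

We say that $I-S$ is *closed at $0$* if $x_n\to y\in C$ and $r_S(x_n)\to0$ imply $Sy=y$.

## 3. Lemmas

The first lemma reduces to Kirszbraun's theorem [9] when $\kappa=0$, and its proof adapts the usual proof of that theorem. It is also closely related to the result of Martínez-Legaz and Svaiter [13] on minimal convex functions above the duality product.

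**Lemma 3.1.** *A mapping $S:C\to H$ has a $\kappa$-companion if and only if every random vector $X$ in $C$ satisfies*
$$\operatorname{Var}SX\le\operatorname{Var}X+\kappa\|\mathbb E(X-SX)\|^2. \tag{3.1}$$

*Proof.* Let $T$ be a $\kappa$-companion. Put $z=\mathbb EX$, $w=\mathbb E(X-SX)$, $y=z-\frac\kappa2w$ and $q=y-Ty$. Averaging (2.4) and using (2.2), we get
$$\operatorname{Var}SX-\operatorname{Var}X\le\|\tfrac\kappa2w\|^2-\|\tfrac\kappa2w+q-w\|^2+\kappa\langle w,q\rangle=\kappa\|w\|^2-\|q-w\|^2 .$$

For the converse, call a set $G\subset H\times H\times[0,\infty)$ *admissible* if
$$D:=\operatorname{Var}\eta-\operatorname{Var}\xi-\mathbb E\varepsilon\le0$$
for every random element $(\xi,\eta,\varepsilon)$ of $G$. Consider the triples
$$\big(x-\tfrac\kappa2v,\ Sx-\tfrac\kappa2v,\ \kappa\|v\|^2\big),\qquad x\in C,\quad v=x-Sx. \tag{3.2}$$
For these, $D=\operatorname{Var}SX-\operatorname{Var}X+\kappa\operatorname{Var}v-\kappa\mathbb E\|v\|^2$. So they form an admissible set by (3.1). By Zorn's lemma this set lies in a maximal admissible set $G$.

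Fix $y\in H$. We claim that some $p\in H$ satisfies
$$\|\eta-p\|^2\le\|\xi-y\|^2+\varepsilon,\qquad\forall(\xi,\eta,\varepsilon)\in G. \tag{3.3}$$
Closed balls are weakly compact, so it suffices to treat finitely many triples. Let $p$ minimize $\max_if_i$, where $f_i(p)=\|\eta_i-p\|^2-\|\xi_i-y\|^2-\varepsilon_i$. The optimality condition says that $p=\sum t_i\eta_i$ is a convex combination over indices at which the maximum is attained. With the weights $t_i$, (2.2) gives
$$\max_if_i(p)=\sum t_if_i(p)=D-\|\mathbb E\xi-y\|^2\le0 .$$
This proves the claim.

Next, mix a random element of $G$, with weight $t$, and the triple $(y,p,0)$, with weight $1-t$. By (2.3), the quantity $D$ becomes $t(D+(1-t)D')$, where $D'=\|\mathbb E\eta-p\|^2-\|\mathbb E\xi-y\|^2$. We have $D\le0$, and averaging (3.3) gives $D+D'\le0$. Hence $G\cup\{(y,p,0)\}$ is admissible, and $(y,p,0)\in G$ by maximality.

For each $y$ choose such a $p$ and put $Ty=p$. Applied to the triples $(y',Ty',0)$, inequality (3.3) says that $T$ is nonexpansive. Applied to the triples (3.2), it becomes (2.4) when the squares are expanded. □

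**Lemma 3.2.** *Let $T$ be a $\kappa$-companion of $S:C\to H$.*

1. *For $x\in C$, $\ r_S(x)^2+r_T(x)^2\le(2+\kappa)\langle x-Sx,x-Tx\rangle$. Hence each of $r_S(x)$ and $r_T(x)$ is at most $2+\kappa$ times the other, and $F(S)=F(T)\cap C$. Also, $\|Sx-u\|\le\|x-u\|$ for $u\in F(T)$.*
2. *For $\alpha\in(0,1)$ there are $c,K>0$, depending only on $\alpha$ and $\kappa$, such that*
$$\|S_\alpha x-T_\alpha y\|^2\le\|x-y\|^2-c\|x-S_\alpha x\|^2+K\|y-T_\alpha y\|^2,\qquad\forall x\in C,\ y\in H.$$
3. *If $u\in F(S)$ and $X$ is a random vector in $C$ with $z=\mathbb EX$ and $w=\mathbb E(X-SX)$, then*
$$r_T(z)^2\le\mathbb E\big(\|X-u\|^2-\|SX-u\|^2\big)+(6+2\kappa)\|z-u\|\,\|w\| .$$

*Proof.* For (1), take $y=x$ and then $y=u$ in (2.4).

For (2), put $v=x-Sx$ and $q=y-Ty$. By (2.1) and (2.4),
$$\begin{aligned}\|S_\alpha x-T_\alpha y\|^2-\|x-y\|^2&\le\alpha\kappa\langle v,q\rangle-\alpha(1-\alpha)\|v-q\|^2\\&\le-\alpha(1-\alpha)\|v\|^2+\alpha(2+\kappa)\|v\|\|q\|\\&\le-\frac{1-\alpha}{2\alpha}\|\alpha v\|^2+\frac{(2+\kappa)^2}{2\alpha(1-\alpha)}\|\alpha q\|^2 .\end{aligned}$$

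For (3), put $q=z-Tz$. Averaging (2.4) with $y=z$ gives
$$\|q-w\|^2\le\operatorname{Var}X-\operatorname{Var}SX+\kappa\langle w,q\rangle .$$
By (2.2),
$$\operatorname{Var}X-\operatorname{Var}SX=\mathbb E\big(\|X-u\|^2-\|SX-u\|^2\big)-2\langle z-u,w\rangle+\|w\|^2 .$$
Since $Tu=u$, we have $\|q\|\le2\|z-u\|$, and (3) follows. □

In particular, let $S$ map $C$ into itself, let $u\in F(S)$, and put $z_n=\frac1n\sum_{j<n}S^jx$. Both expectations in (3) telescope, and we obtain
$$r_T(z_n)^2\le(13+4\kappa)\|x-u\|^2/n. \tag{3.4}$$

The next lemma estimates a variance by means of one test point $p$. Both main theorems depend on a suitable choice of $p$.

**Lemma 3.3.** *Let $c,K\ge0$, and let $S:C\to H$ satisfy*
$$\|Sx-Sy\|^2\le\|x-y\|^2-c\,r_S(x)^2+K\,r_S(y)^2,\qquad\forall x,y\in C.$$
*Let $X$ be a random vector in $C$, $z=\mathbb EX$ and $w=\mathbb E(X-SX)$. Then, for every $p\in C$,*
$$\operatorname{Var}SX-\operatorname{Var}X+c\,\mathbb E\,r_S(X)^2\le K\,r_S(p)^2-2\langle z-p,\ p-Sp-w\rangle .$$

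*Proof.* Take $x=X$ and $y=p$, average, and apply (2.2). Since $\mathbb ESX-Sp=(z-p)+(p-Sp-w)$, we have
$$\|\mathbb ESX-Sp\|^2\ge\|z-p\|^2+2\langle z-p,p-Sp-w\rangle .$$
This gives the assertion. □

For bounded sequences the following lemma is well known; see [8]. We need it for sequences that grow like $\sqrt n$.

**Lemma 3.4.** *Let $\alpha\in(0,1)$ and $S:C\to H$. Let $x_0,x_1,\dots\in C$ satisfy $x_{n+1}=S_\alpha x_n$ and $\|Sx_{n+1}-Sx_n\|\le\|x_{n+1}-x_n\|$. Put $d_n=x_n-x_{n+1}$.*

1. *The sequence $\{\|d_n\|\}$ is non-increasing, and $d_{n+1}-d_n\to0$.*
2. *For $M,\eta>0$ there is $N$, depending only on $\alpha,M,\eta$, with this property: if $\rho>0$ and $\|x_n-x_0\|\le M\rho\sqrt n$ for all $n\le N$, then $\|d_N\|\le\eta\rho$.*

*Proof.* We have $d_{n+1}=(1-\alpha)d_n+\alpha(Sx_n-Sx_{n+1})$. By (2.1),
$$\|d_{n+1}\|^2\le\|d_n\|^2-\tfrac{1-\alpha}{\alpha}\|d_{n+1}-d_n\|^2, \tag{3.5}$$
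which gives (1).

For (2) we may take $\rho=1$, so that $\|d_0\|\le M$. Suppose that $\|d_N\|>\eta$. Fix an integer $m\ge2M/\eta$ and consider the blocks $J_k=\{j:m^2k^2\le j<m^2(k+1)^2\}$, where $k\ge0$ and $m^2(k+1)^2\le N$. The block $J_k$ has $m^2(2k+1)$ elements, and the sum of the $d_j$ over it has norm at most $Mm(2k+1)$. So their mean has norm at most $\eta/2$.

The first $d_j$ in the block has norm greater than $\eta$. Hence some other $d_j$ in the block is at distance at least $\eta/2$ from it. The Cauchy–Schwarz inequality yields
$$\sum_{j\in J_k}\|d_{j+1}-d_j\|^2\ge\frac{\eta^2}{4m^2(2k+1)} .$$
By (3.5), the left sides add up to at most $\alpha M^2/(1-\alpha)$. Since $\sum1/(2k+1)$ diverges, this is impossible when $N$ is large in terms of $\alpha,M,\eta$. □

The remaining two lemmas concern Condition $(C_\lambda)$. In them we write $r=r_S$. Taking $y=Sx$ in that condition shows that $r(Sx)\le r(x)$.

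**Lemma 3.5.** *Let $C$ be convex and let $S:C\to C$ satisfy $(C_\lambda)$. If $\lambda\le1/2$ or $F(S)\neq\emptyset$, then $I-S$ is closed at $0$. If $I-S$ is not closed at $0$, there is $y\in C$ such that the mapping obtained by redefining $Sy=y$ still satisfies $(C_\lambda)$.*

*Proof.* Let $x_n\to y\in C$ and $r(x_n)\to0$. If $x\ne y$, then $\lambda r(x_n)\le\|x_n-x\|$ for large $n$. Passing to the limit, we get
$$\|Sx-y\|\le\|x-y\|,\qquad\forall x\in C\setminus\{y\}. \tag{3.6}$$
This proves the last assertion.

Let $u\in F(S)$ with $u\ne y$, and let $x$ lie in the open segment between $u$ and $y$. By (3.6), the inequality $\|Sx-u\|\le\|x-u\|$ and strict convexity, we have $Sx=x$. Hence $\|Sy-x\|\le\|y-x\|$. Letting $x\to y$ gives $Sy=y$.

Now let $\lambda\le1/2$. One of the points $x_n$ and $Sx_n$, say $x_n'$, satisfies $\lambda r(x_n')\le\|x_n'-y\|$. Otherwise the triangle inequality would give $r(x_n)<2\lambda r(x_n)$; this dichotomy is Suzuki's [19]. Then $\|Sx_n'-Sy\|\le\|x_n'-y\|\to0$ and $Sx_n'\to y$, so $Sy=y$. □

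**Lemma 3.6.** *Let $C$ be convex, let $S:C\to C$ satisfy $(C_\lambda)$, and let $I-S$ be closed at $0$.*

1. *Inequality (1.3) holds with $s=1+4\lambda$, and*
$$\|Sx-Sy\|\le\max\{\|x-y\|,\,7r(x)\},\qquad\forall x,y\in C.$$
2. *For $z\in C$ and $\tau\in(0,1)$ there is $p\in C$ with*
$$\|p-(1-\tau)Sp-\tau z\|\le\lambda r(p).$$

*Proof.* (1) Both inequalities are clear if $\|x-y\|\ge\lambda r(x)$. If $\|x-y\|<\lambda r(x)$, both follow from the triangle inequality once we show that
$$r(y)\le(1+4\lambda)r(x). \tag{3.7}$$
Put $x_n=S_\lambda^nx$. Since $\|x_{n+1}-x_n\|=\lambda r(x_n)$, Lemma 3.4 applies, and $\{r(x_n)\}$ is non-increasing.

Suppose that $\|x_n-y\|<\lambda r(x_n)$ for all $n$. Then $\{x_n\}$ is bounded, so $r(x_n)\to0$ by Lemma 3.4 (2). It follows that $x_n\to y$, and hence $r(y)=0$.

Otherwise, let $n\ge1$ be the first index with $\|x_n-y\|\ge\lambda r(x_n)$. Then
$$\|Sx_n-Sy\|\le\|x_n-y\|\le\|x_{n-1}-y\|+\lambda r(x_{n-1})\le2\lambda r(x).$$
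Therefore $r(y)\le2\|x_n-y\|+r(x_n)\le(1+4\lambda)r(x)$, which is (3.7).

(2) Let $p_0=z$ and $p_{n+1}=(1-\tau)Sp_n+\tau z$. If $\|p_n-p_{n+1}\|\le\lambda r(p_n)$ for some $n$, take $p=p_n$. If not, $(C_\lambda)$ applies to every pair $p_n,p_{n+1}$, so that
$$\lambda r(p_n)<\|p_n-p_{n+1}\|\le(1-\tau)^n\|p_0-p_1\|\to0 .$$
Then $\tau(z-p_n)=p_{n+1}-p_n+(1-\tau)(p_n-Sp_n)\to0$. Hence $Sz=z$, and we take $p=z$. □

Part (2) replaces Browder's equation $p=(1-\tau)Sp+\tau z$ [4], which cannot be solved by the contraction principle here. What matters below is that the relative error $\lambda$ is less than $1$ and does not depend on $\tau$.

## 4. Main Results

Let $W$ be a self-mapping of $C$ and write $r=r_W$. We consider two conditions.

$(P_1)$ There are $c,K>0$ such that
$$\|Wx-Wy\|^2\le\|x-y\|^2-c\,r(x)^2+K\,r(y)^2,\qquad\forall x,y\in C.$$

$(P_2)$ For each $\delta>0$ there is $N$ such that every $x\in C$ admits $n\in\{1,\dots,N\}$ with
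$$\sum_{j=0}^{n-1}r(W^jx)^2\le\delta\big(\|W^nx-x\|^2+n\,r(x)^2\big).$$

Condition $(P_1)$ is a form of $(E_2)$ in which the solution $u$ is replaced by an arbitrary point $y$, at a cost quadratic in its residual. Condition $(P_2)$ says that, within a bounded time, either the steps become short on average or the orbit travels much farther than it would with mutually orthogonal steps. Neither condition assumes a fixed point.

**Theorem 4.1.** *Let $C$ be a non-empty convex subset of a Hilbert space $H$ and let $W:C\to C$. The following are equivalent.*

1. *$W$ is an inexact proximal step.*
2. *There are $c,\kappa>0$ such that every random vector $X$ in $C$ satisfies*
$$\operatorname{Var}WX\le\operatorname{Var}X-c\,\mathbb E\|X-WX\|^2+\kappa\|\mathbb E(X-WX)\|^2 .$$
3. *$W=S_\alpha$ for some $\alpha\in(0,1)$ and some $S:C\to H$ which has a companion.*
4. *$W$ satisfies $(P_1)$ and $(P_2)$.*

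*If $H$ is finite-dimensional, $C$ is closed and $W$ is continuous, these statements are equivalent to $(P_1)$ alone.*

*Proof.* For a random vector $X$ in $C$ we write $z=\mathbb EX$ and $w=\mathbb E(X-WX)$.

(1) ⇒ (2). Choose $m$ and $\varepsilon$ as in (1.2) for each value of $X$. Put $a=m-X$, $b=m-WX$ and $v=b-a=X-WX$. By Minty's theorem there are $p$ and $q\in Bp$ with $p+q=\mathbb Em+w$. As in the transportation formula of [6],
$$-\mathbb E\varepsilon\le\mathbb E\langle v-q,m-p\rangle=\operatorname{Cov}(m,v)-\|\mathbb Em-p\|^2\le\operatorname{Cov}(m,v).$$
With $g=1-\sigma^2$ we obtain
$$\begin{aligned}\operatorname{Var}WX-\operatorname{Var}X&=\operatorname{Var}b-\operatorname{Var}a-2\operatorname{Cov}(m,v)\\&\le-g\,\mathbb E\|a\|^2+\|\mathbb Ea\|^2-\|\mathbb Ea+w\|^2\\&\le-\tfrac g2\,\mathbb E\|a\|^2+\tfrac2g\|w\|^2 .\end{aligned}$$
Since $\|v\|\le2\|a\|$, (2) follows.

(2) ⇒ (3). Put $S=I-(1+c)(I-W)$ and $\alpha=1/(1+c)$. Then $W=S_\alpha$, and
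$$\operatorname{Var}SX-\operatorname{Var}X=(1+c)\big(\operatorname{Var}WX-\operatorname{Var}X+c\operatorname{Var}(X-WX)\big)\le(1+c)\kappa\|w\|^2 .$$
As $\mathbb E(X-SX)=(1+c)w$, Lemma 3.1 gives a companion.

(3) ⇒ (1). Let $T$ be a $\kappa$-companion of $S$. Let the graph of $B$ consist of the pairs $(p,\alpha q)$, where $p=\frac12(y+Ty)$, $q=y-Ty$ and $y\in H$. Since $T$ is nonexpansive, $B$ is monotone. Since $p+\frac12q=y$, it is maximal.

For $x\in C$ put
$$v=x-Sx,\qquad\mu=\tfrac{1+\kappa}2,\qquad m=x-\mu v,\qquad\varepsilon=\tfrac{\alpha\kappa}2\|v\|^2 .$$
Inequality (2.4) reads $2\langle q-v,\,x-\frac12v-p\rangle\le\kappa\langle v,q\rangle$, that is, $2\langle q-v,m-p\rangle\le\kappa\|v\|^2$. Hence $x-Wx=\alpha v\in B^\varepsilon(m)$. Finally,
$$\|m-Wx\|^2+2\varepsilon=\big((\mu-\alpha)^2+\alpha\kappa\big)\|v\|^2=\Big(1-\frac{\alpha(1-\alpha)}{\mu^2}\Big)\|m-x\|^2 .$$
So (1), (2) and (3) are equivalent.

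(2), (3) ⇒ (4). Let $X$ equal $x$ with probability $t$ and $y$ with probability $1-t$. Then (2) gives
$$t(1-t)\big(\|Wx-Wy\|^2-\|x-y\|^2\big)\le-t(c-2\kappa t)\,r(x)^2+2\kappa\,r(y)^2 .$$
Any $t\in(0,1)$ with $2\kappa t<c$ yields $(P_1)$.

To prove $(P_2)$, let $T$ be a $\kappa$-companion of the mapping $S$ in (3). Let $c,K$ now be the constants of Lemma 3.2 (2), and put $K_1=K(2+\kappa)^2$. Given $\delta>0$, let $N_0$ be the integer of Lemma 3.4 (2) for
$$M=\sqrt{K_1}\,\big(1+(c\delta)^{-1/2}\big),\qquad\eta^2=\frac{c\delta}{2K}.$$
Take an integer $N\ge\max\{N_0,\,2K_1N_0/(c\delta)\}$.

Let $x\in C$. We may assume $\rho=r(x)>0$. Put $x_n=W^nx$, $y_n=T_\alpha^nx$ and $Q_n=\sum_{j<n}r(x_j)^2$. The numbers $\|y_j-y_{j+1}\|$ do not increase, and the first is at most $(2+\kappa)\rho$. So Lemma 3.2 (2) gives
$$\|x_n-y_n\|^2+cQ_n\le K\sum_{j<n}\|y_j-y_{j+1}\|^2\le K_1n\rho^2. \tag{4.1}$$
Suppose that $Q_n>\delta(\|x_n-x\|^2+n\rho^2)$ for $n=1,\dots,N$. Then (4.1) gives $\|y_n-x\|\le M\rho\sqrt n$ for these $n$. By Lemma 3.4, $\|y_j-y_{j+1}\|\le\eta\rho$ for $j\ge N_0$. Using (4.1) again, we reach the contradiction
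$$c\delta N\rho^2<cQ_N\le K_1N_0\rho^2+K\eta^2N\rho^2\le c\delta N\rho^2 .$$

(4) ⇒ (2). Let $c,K$ be as in $(P_1)$. Choose $\delta>0$ with
$$(K+1)\delta\le1,\qquad(K+2)(K+c)\delta\le c^2/2 .$$
Take $N$ from $(P_2)$ and put $L=N(1+\sqrt K)$. Given $X$, put
$$e=\mathbb E\,r(X)^2,\qquad\Delta=\operatorname{Var}WX-\operatorname{Var}X+ce .$$
It is enough to show that $\Delta\le\frac c2e+\frac{L^2}\delta\|w\|^2$, and we may assume $\Delta>0$.

Since $C$ is convex, $z\in C$. Averaging $(P_1)$ with $x=z$ and $y=X$ gives $\Delta+c\,r(z)^2\le(K+c)e$. Hence
$$r(z)^2\le(K+c)e/c. \tag{4.2}$$
Also, $(P_1)$ implies
$$\|Wp-z\|\le\|p-z\|+(1+\sqrt K)\,r(z),\qquad\forall p\in C. \tag{4.3}$$
We use the test points $p_j=W^jz$. By (4.3), $\|p_j-z\|\le L\,r(z)$ for $j\le N$. Let $n\le N$ be given by $(P_2)$ for the point $z$, and put $Q=\sum_{j<n}r(p_j)^2$. Telescoping $\|z-p_j\|^2$ gives
$$2\sum_{j<n}\langle z-p_j,\,p_j-p_{j+1}\rangle=\|z-p_n\|^2-Q .$$
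Add the inequalities of Lemma 3.3 for $p=p_0,\dots,p_{n-1}$ and apply $(P_2)$:
$$\begin{aligned}n\Delta&\le(K+1)Q-\|z-p_n\|^2+2nL\,r(z)\|w\|\\&\le n(K+1)\delta\,r(z)^2+2nL\,r(z)\|w\| .\end{aligned}$$
Thus $\Delta\le(K+2)\delta\,r(z)^2+\frac{L^2}\delta\|w\|^2$. By (4.2) and the choice of $\delta$, the first term is at most $\frac c2e$.

Finally, let $H$ be finite-dimensional, $C$ closed and $W$ continuous, and assume only $(P_1)$. By (4.3), the mapping $p\mapsto(z+KWp)/(1+K)$ leaves invariant the compact convex set
$$\{p\in C:\|p-z\|\le K(1+\sqrt K)\,r(z)\}.$$
Brouwer's theorem gives $p\in C$ with $z-p=K(p-Wp)$. For this $p$, Lemma 3.3 yields
$$\Delta\le-K\,r(p)^2+2K\,r(p)\|w\|\le K\|w\|^2,$$
which is (2). □

For Suzuki's mappings we obtain a companion of $S$ itself, with an explicit constant. This is what the ergodic theorem requires.

**Theorem 4.2.** *Let $C$ be a non-empty convex subset of a Hilbert space $H$, let $\lambda\in(0,1)$, and let $S:C\to C$ satisfy Condition $(C_\lambda)$. The following are equivalent.*

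1. *$S$ has a companion.*
2. *$S$ satisfies (1.3) for some $s$.*
3. *$I-S$ is closed at $0$.*

*When they hold, $S$ has a $\kappa$-companion with $\kappa=204/(1-\lambda)^2$, one can take $s=1+4\lambda$, and every Mann step of $S$ is an inexact proximal step.*

*They hold if $\lambda\le1/2$, if $S$ has a fixed point, or if $S$ is continuous. If they fail, changing $S$ at one point produces a mapping which satisfies $(C_\lambda)$ and for which they hold.*

*Proof.* Statement (1) implies (3) by Lemma 3.2 (1), because $r_T$ is continuous. Statement (2) implies (3) by taking $x=x_n$ in (1.3). Statement (3) implies (2), with $s=1+4\lambda$, by Lemma 3.6 (1).

Assume (3). By Lemma 3.6 (1), $S$ satisfies the hypothesis of Lemma 3.3 with $c=0$ and $K=49$. Let $X$ be a random vector in $C$, and put $z=\mathbb EX\in C$ and $w=\mathbb E(X-SX)$. Take the point $p$ of Lemma 3.6 (2) for $\tau=(1-\lambda)/51$, and put $v=p-Sp$. Then
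$$\|(1-\tau)v-\tau(z-p)\|\le\lambda\|v\| .$$
Consequently,
$$\langle z-p,v\rangle\ge\frac{1-\lambda-\tau}{\tau}\|v\|^2=50\|v\|^2,\qquad\|z-p\|\le\frac2\tau\|v\|=\frac{102}{1-\lambda}\|v\| .$$
Lemma 3.3 now gives
$$\operatorname{Var}SX-\operatorname{Var}X\le-51\|v\|^2+\frac{204}{1-\lambda}\|v\|\|w\|\le\frac{204}{(1-\lambda)^2}\|w\|^2 .$$
By Lemma 3.1, $S$ has a $\kappa$-companion with the stated $\kappa$. The assertion on Mann steps follows from Theorem 4.1. Continuity clearly implies (3), and the remaining assertions follow from Lemma 3.5. □

**Remark 1.** The last assertion of Theorem 4.1 fails in infinite dimension. There the closed unit ball has a Lipschitz self-mapping $W$ with $\rho=\inf r_W>0$ [12]. It satisfies $(P_1)$ with $c=1$ and $K=8/\rho^2$, and it violates $(P_2)$ for $\delta<\rho^2/8$.

**Remark 2.** Suppose that $S$ satisfies the hybrid inequality $\|Sx-Sy\|^2\le\|x-y\|^2+2\kappa\langle x-Sx,y-Sy\rangle$. Then (3.1) follows on any domain by averaging over pairs. Theorem 4.2 has no such proof, because it is false without convexity.

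To see this, let $e_1,e_2,e_3,f_0,f_1,\dots$ be orthonormal, and let $i_0,i_1,\dots$ be the periodic sequence $1,3,2,3,1,3,2,3,\dots$. Put
$$x_n=e_{i_n}+\tfrac12f_n,\qquad C=\{0,x_0,x_1,\dots\},\qquad S0=0,\qquad Sx_n=x_{n+1}.$$
The $x_n$ have equal norms, their mutual distances are $\sqrt{1/2}$ or $\sqrt{5/2}$, and $\frac12r_S(x_n)=\sqrt{5/8}$. So $S$ satisfies Condition (C). The means of $\{x_n\}$ converge strongly to $z=\frac14(e_1+e_2+2e_3)$. By (3.4), a companion would fix $z$. This would give $\|x_{n+1}-z\|\le\|x_n-z\|$, which is false when $i_n=3$.

**Remark 3.** Inequality (1.3) alone does not give a companion. On the closed unit disc of the complex plane, let
$$S(\rho e^{i\theta})=\rho e^{i(\theta+\varphi(\theta))},\qquad\varphi(\theta)=\pi-\tfrac\pi2\cos2\theta .$$
This mapping is continuous, $|Sx|=|x|$ and $r_S(x)\ge\sqrt2\,|x|$. Thus $F(S)=\{0\}$ and
$$|x-Sy|\le2|x|+|x-y|\le\sqrt2\,r_S(x)+|x-y| .$$
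However, $S$ interchanges $1$ and $i$. The means of this orbit tend to $(1+i)/2$, which is not fixed. By (3.4) and Lemma 3.2 (1), $S$ has no companion.

**Remark 4.** The range $\lambda<1$ is exact. On $[-1,1]$, let $Sx=x-1$ for $x\ge0$ and $Sx=x+1$ for $x<0$. The implication defining $(C_\lambda)$ holds with $\lambda=1$, and $r_S\equiv1$. But (3.1) fails for $X$ uniformly distributed on $\{-t,t\}$ whenever $0<t<1/2$.

The exceptional point in Theorem 4.2 can also occur. On $[-\frac14,1]$, let $S0=1$, $Sx=\frac1{10}$ for $x\ge\frac9{10}$, and $Sx=-x/4$ otherwise. An expanded pair is of one of two kinds:

* It is $\{0,x\}$ with $0<|x|<\frac9{10}$. The residuals are then $1$ and $\frac54|x|$.
* It is $\{x,y\}$ with $0.64<x<0.9\le y$. The distance is then below $0.36$, and both residuals are at least $0.8$.

So $S$ satisfies $(C_{9/10})$, while $I-S$ is not closed at $0$.

## 5. Applications

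We first return to Condition (E). On a closed convex set, each mapping described by Theorem 4.1 is a projection method for a variational inequality on that set.

**Theorem 5.1.** *Let $C$ be closed and convex and let $W:C\to C$ satisfy $(P_1)$ and $(P_2)$. Then there is a $\frac12$-inverse strongly monotone mapping $A:C\to H$ such that $VI(C,A)=F(W)$ and $W$ satisfies $(E_1)$ and $(E_2)$ with $V_1=P_C(I-A)$.*

*In particular, let $S:C\to C$ satisfy $(C_\lambda)$, with $I-S$ closed at $0$. Then this conclusion holds for every Mann step of $S$, and there is a nonexpansive $V:C\to C$ with*
$$M^{-1}\|x-Sx\|\le\|x-Vx\|\le M\|x-Sx\|,\qquad\forall x\in C,$$
*where $M$ depends only on $\lambda$.*

*Proof.* By Theorem 4.1, $W=S_\alpha$, where $S$ has a $\kappa$-companion $T$. Let $A$ be the restriction of $I-T$ to $C$, so that $V_1=P_CT$. For $x\in C$ put $v=x-Sx$, $q=Ax$ and $d=x-V_1x$. Then $\|d\|\le\|q\|\le(2+\kappa)\|v\|$.

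Since $Wx=x-\alpha v\in C$, the variational inequality for $P_C$ gives $\langle d-q,\,d-\alpha v\rangle\le0$. Together with Lemma 3.2 (1), this yields
$$\|d\|\,(\|v\|+\|q\|)\ge\alpha\langle v,q\rangle\ge\frac{\alpha(\|v\|+\|q\|)^2}{2(2+\kappa)} .$$
Therefore
$$\frac{\|x-Wx\|}{2(2+\kappa)}\le\|x-V_1x\|\le\frac{2+\kappa}{\alpha}\|x-Wx\| .$$
This proves $(E_1)$ and $F(W)=F(V_1)=VI(C,A)$. Condition $(E_2)$ follows from the right inequality and $(P_1)$ with $y=u\in F(W)$. For the last assertion, use the companion of Theorem 4.2, and take $\alpha=1/2$ and $V=V_1$. □

The next theorem replaces the restriction on $\{\alpha_n\}$ in Theorem 1.1 by divergence of its sum, and passes to means. By Remark 3, it is false for the larger class of mappings $S$ allowed in Theorem 1.1.

**Theorem 5.2.** *Let $C$ be closed and convex and let $A:C\to H$ be monotone and $k$-Lipschitz continuous. Let $\{W_n\}$ satisfy Condition (E) with $\{V_{a_n}\}$, where $a_n\ge a>0$. Let $S:C\to C$ satisfy $(C_\lambda)$ for some $\lambda\in(0,1)$, and assume that $F=F(S)\cap VI(C,A)\ne\emptyset$. Let $\alpha_n\in(0,1]$ with $s_n=\sum_{j=1}^n\alpha_j\to\infty$. Define $\{x_n\}$ by $x_1\in C$ and (1.1). Then*
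$$z_n=\frac1{s_n}\sum_{j=1}^n\alpha_jx_j$$
*converges weakly to $u_0=\lim_nP_Fx_n\in F$.*

*Proof.* By Theorem 4.2, $S$ has a companion $T$. The set $F=F(T)\cap VI(C,A)$ is closed and convex. Fix $u\in F$ and put $y_j=W_jx_j$ and $p_j=V_{a_j}x_j$. The numbers
$$\beta_j=\|x_j-u\|^2-\|y_j-u\|^2,\qquad\gamma_j=\|y_j-u\|^2-\|Sy_j-u\|^2$$
are non-negative, and (2.1) gives
$$\|x_{j+1}-u\|^2\le\|x_j-u\|^2-\alpha_j(\beta_j+\gamma_j).$$
So $u_0$ exists, and $\{x_j\}$, $\{y_j\}$ and, by $(E_2)$, $\{p_j\}$ are bounded.

For a sequence $\{\xi_j\}$, write $[\xi]_n=s_n^{-1}\sum_{j\le n}\alpha_j\xi_j$. The last inequality gives $[\beta]_n\to0$ and $[\gamma]_n\to0$. By Condition (E) and the Cauchy–Schwarz inequality,
$$[\,\|x-p\|\,]_n\to0,\qquad[\,\|x-y\|\,]_n\to0. \tag{5.1}$$
Also $[x-Sy]_n=(x_1-x_{n+1})/s_n\to0$, and hence $[y-Sy]_n\to0$. Apply Lemma 3.2 (3) to the random vector that takes the value $y_j$ with weight $\alpha_j/s_n$. We get $r_T([y]_n)\to0$, and so $r_T(z_n)\to0$.

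Let $z\in C$ be the weak limit of a subsequence of $\{z_n\}$. By demiclosedness, $z\in F(T)\cap C=F(S)$. For $h\in C$, the properties of $A$ and $P_C$ give, as in [11, (3.3)],
$$\langle h-p_j,Ah\rangle\ge\langle h-p_j,Ap_j\rangle\ge-\Big(\frac1a+k\Big)\|h-p_j\|\,\|x_j-p_j\| .$$
Averaging and using (5.1), we obtain $\langle h-z,Ah\rangle\ge0$. Thus $z\in F$.

It follows that $\langle x_j-P_Fx_j,\,z-P_Fx_j\rangle\le0$ for all $j$, so $\limsup_j\langle x_j-u_0,z-u_0\rangle\le0$. Averaging and passing to the subsequence gives $\|z-u_0\|^2\le0$. So $u_0$ is the only weak cluster point of the bounded sequence $\{z_n\}$. □

Baillon's theorem for Suzuki's mappings is a special case. It comes with a rate, although $S$ need not be continuous.

**Theorem 5.3.** *Let $C$ be closed and convex, and let $S:C\to C$ satisfy $(C_\lambda)$ for some $\lambda\in(0,1)$, with $F(S)\neq\emptyset$. For each $x\in C$, the means $z_n=\frac1n\sum_{j=0}^{n-1}S^jx$ converge weakly to the fixed point $\lim_nP_{F(S)}S^nx$. Moreover,*
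$$\|z_n-Sz_n\|\le\frac{M}{\sqrt n}\operatorname{dist}(x,F(S)),$$
*where $M$ depends only on $\lambda$.*

*Proof.* Take $A=0$, $W_n=I$ and $\alpha_n=1$ in Theorem 5.2. The estimate follows from Theorem 4.2, (3.4) and Lemma 3.2 (1), with $M=(2+\kappa)\sqrt{13+4\kappa}$. □

Our last result extends Pazy's theorem and requires no fixed point.

**Theorem 5.4.** *Let $C$ be convex and let $S:C\to C$ satisfy $(C_\lambda)$, with $I-S$ closed at $0$ (this is automatic if $\lambda\le1/2$). Let $T$ be the companion given by Theorem 4.2. For each $\alpha\in(0,1]$ there is $M$, depending only on $\alpha$ and $\lambda$, such that*
$$\|S_\alpha^nx-T_\alpha^nx\|\le M\sqrt n\,\|x-Sx\|,\qquad\forall x\in C,\ n\ge1.$$
*Moreover, there is $v\in H$ with $\|v\|=\inf_{x\in C}\|x-Sx\|$ such that $S_\alpha^nx/n\to-\alpha v$ strongly for all $x\in C$ and $\alpha\in(0,1]$.*

*Proof.* For $\alpha<1$, the estimate is contained in (4.1). For $\alpha=1$, we have $r_S(S^nx)\le r_S(x)$ and $r_T(T^nx)\le(2+\kappa)r_S(x)$. By (2.4), each step therefore increases $\|S^nx-T^nx\|^2$ by at most $\kappa(2+\kappa)r_S(x)^2$.

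Let $v$ be the element of least norm in the closure of $(I-T)H$. Pazy's theorem for $T_\alpha$ and the estimate give $S_\alpha^nx/n\to-\alpha v$. Since $\|S^nx-x\|\le n\,r_S(x)$, we have $\|v\|\le\inf r_S$.

For the reverse inequality, put $x_n=S_\lambda^nx$. By Lemma 3.4 (1), $r_S(x_n)$ decreases to a limit $\rho\ge\inf r_S$, and $\|x_{n+m}-x_n\|\to m\lambda\rho$ as $n\to\infty$ for each fixed $m$. Lemma 3.6 (1) and induction on $n$ give
$$\|x_{n+m}-x_n\|\le\max\{\|x_m-x\|,\ 7r_S(x)\}.$$
Let $n\to\infty$, divide by $m\lambda$, and let $m\to\infty$. This yields $\rho\le\|v\|$. □

## References

[1] K. Aoyama, S. Iemoto, F. Kohsaka and W. Takahashi, *Fixed point and ergodic theorems for λ-hybrid mappings in Hilbert spaces*, J. Nonlinear Convex Anal. **11** (2010), 335–343.

[2] J.-B. Baillon, *Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert*, C. R. Acad. Sci. Paris Sér. A-B **280** (1975), 1511–1514.

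[3] A. Betiuk-Pilarska and A. Wiśnicki, *On the Suzuki nonexpansive-type mappings*, arXiv:1209.5368.

[4] F. E. Browder, *Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces*, Arch. Rational Mech. Anal. **24** (1967), 82–90.

[5] R. S. Burachik, A. N. Iusem and B. F. Svaiter, *Enlargement of monotone operators with applications to variational inequalities*, Set-Valued Anal. **5** (1997), 159–180.

[6] R. S. Burachik, C. A. Sagastizábal and B. F. Svaiter, *ε-enlargements of maximal monotone operators: theory and applications*, in: Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, Kluwer, Dordrecht, 1999, 25–43.

[7] J. García-Falset, E. Llorens-Fuster and T. Suzuki, *Fixed point theory for a class of generalized nonexpansive mappings*, J. Math. Anal. Appl. **375** (2011), 185–195.

[8] K. Goebel and W. A. Kirk, *Iteration processes for nonexpansive mappings*, Contemp. Math. **21** (1983), 115–123.

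[9] M. D. Kirszbraun, *Über die zusammenziehende und Lipschitzsche Transformationen*, Fund. Math. **22** (1934), 77–108.

[10] P. Kocourek, W. Takahashi and J.-C. Yao, *Fixed point theorems and weak convergence theorems for generalized hybrid mappings in Hilbert spaces*, Taiwanese J. Math. **14** (2010), 2497–2511.

[11] R. Kubota, W. Takahashi and Y. Takeuchi, *The structure of projection methods for variational inequality problems and weak convergence theorems* (received December 2013).

[12] P. K. Lin and Y. Sternfeld, *Convex sets with the Lipschitz fixed point property are compact*, Proc. Amer. Math. Soc. **93** (1985), 633–639.

[13] J.-E. Martínez-Legaz and B. F. Svaiter, *Minimal convex functions bounded below by the duality product*, Proc. Amer. Math. Soc. **136** (2008), 873–878.

[14] G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J. **29** (1962), 341–346.

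[15] R. D. C. Monteiro and B. F. Svaiter, *On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean*, SIAM J. Optim. **20** (2010), 2755–2787.

[16] N. Nadezhkina and W. Takahashi, *Weak convergence theorem by an extragradient method for nonexpansive mappings and monotone mappings*, J. Optim. Theory Appl. **128** (2006), 191–201.

[17] A. Pazy, *Asymptotic behavior of contractions in Hilbert space*, Israel J. Math. **9** (1971), 235–240.

[18] M. V. Solodov and B. F. Svaiter, *A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator*, Set-Valued Anal. **7** (1999), 323–345.

[19] T. Suzuki, *Fixed point theorems and convergence theorems for some generalized nonexpansive mappings*, J. Math. Anal. Appl. **340** (2008), 1088–1095.

[20] W. Takahashi and Y. Takeuchi, *Nonlinear ergodic theorem without convexity for generalized hybrid mappings in a Hilbert space*, J. Nonlinear Convex Anal. **12** (2011), 399–406.

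[21] W. Takahashi and M. Toyoda, *Weak convergence theorems for nonexpansive mappings and monotone mappings*, J. Optim. Theory Appl. **118** (2003), 417–428.
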